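# The Dimension-Free Minimax Tracking Error under Exogenous Drift: A Spectral Formula and a Self-Tuning Momentum Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to track the minimizers of $\mu$-strongly convex, $L$-smooth objectives from one stochastic gradient per step. The minimizers form a deterministic path with bounded increments, while the shape of the objectives may change arbitrarily as a function of the past. The noise has bounded conditional variance and bounded fourth moment, and the loss is the long-run average squared distance. We determine the dimension-free minimax error exactly, through a variational formula in $\mu$, $L$, the noise variance and the spectral measure of the drift. A single self-tuning momentum method, which knows only $\mu$ and $L$, guarantees this value in every dimension, for all spectra and noise levels at once. In infinite dimension no method guarantees less. For $\mu<L$, the value vanishes exactly for singular spectra. For $\mu<L$ and Lipschitz drift in infinite dimension, SGD with a suitable constant learning rate is minimax if and only if the noise-to-drift ratio is at most an explicit threshold.

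**Keywords** Stochastic gradient descent · Momentum · Time-varying optimization · Minimax risk · Prediction theory

**Mathematics Subject Classification** 65K05 · 62L20 · 60G25

## 1 Introduction

### 1.1 Tracking with Known Curvature

Let $\ell_1,\ell_2,\dots$ be objectives with minimizers $\theta_1,\theta_2,\dots$. At time $t$ a method chooses $x_t$ and receives a noisy gradient $g_t$ of $\ell_t$ at $x_t$. The standard example is the heavy ball recursion

$$x_{t+1}=x_t-\alpha g_t+\gamma(x_t-x_{t-1}),$$

which is stochastic gradient descent (SGD) when $\gamma=0$.

Bernardi, Lanconelli and Lauria [5] analyzed this recursion for a quadratic of unit curvature, with noise variance $\sigma^2$ and $|\theta_{t+1}-\theta_t|\le K$. They proved that, for fixed $\alpha\in(0,1)$ and $\sigma\le K$, a suitable momentum lowers their bound on the tracking error. They also observed that a linear and a sinusoidal drift with the same $K$ favor different values of $\gamma$, and asked how to choose $\gamma$ when the drift is unknown. Nonquadratic objectives remained outside their theory. Their work thus suggests two questions. How does the best possible error depend on the temporal form of the drift? Can that error be reached without knowing this form?

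If the Hessian is $hI$ with $h$ known, then $x_t-g_t/h$ equals $\theta_t$ plus noise, and tracking is a prediction problem. The Kolmogorov–Szegő formula gives the optimal linear prediction error in terms of the spectrum. Golubev and Pinsker [10] and Vastola and Poor [20] developed minimax versions, and [2, 16] give adaptive procedures.

### 1.2 Tracking with Unknown Curvature

For general objectives this reduction fails, because $x_t-g_t/h$ contains an unknown term whose size is proportional to the method's own error.

Cutler et al. [7] bound the error of SGD up to constants. Madden et al. [13] prove order-optimal bounds for noiseless methods that may query old objectives. Yuan et al. [21] and Sahu et al. [15] establish limitations of fixed momentum. When a linear model of the drift is known, it can be built into the method [3, 18, 19]. Closest in spirit to our work, Casti and Zampieri [6] pose a mean-square design problem for a fixed uncertain quadratic and a known rational drift spectrum, and propose two suboptimal linear methods. Tripathi et al. [17] treat parametric objectives with unknown linear dynamics.

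We answer both questions for the whole class of smooth strongly convex objectives, in the dimension-free minimax sense. To our knowledge, neither the formula nor a method attaining it simultaneously for all spectra was known when $\mu<L$. The main observation is that it suffices to make the gradients empirically uncorrelated with past gradients and past steps.

Several ingredients have precedents. Decorrelation is the principle behind self-tuning regulators [2]. Our coefficient update is a hypergradient rule [1, 4] with an AdaGrad-type step [8]. Lemma 4.1 is in the spirit of mixed $H_2/H_\infty$ analysis [22]. The use of a concentrating Gaussian prior for a sharp lower bound goes back to Pinsker [14].

## 2 Statement of the Main Results

Let $\mathcal H$ be a real separable Hilbert space with norm $|\cdot|$. Let $0<\mu\le L$ and $\sigma\ge0$, and set

$$\kappa=\frac L\mu,\qquad h=\frac{L+\mu}2,\qquad q=\frac{L-\mu}{L+\mu},\qquad s=\frac\sigma h .$$

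A *method* chooses $x_t$ as a measurable function of $g_1,\dots,g_{t-1}$ and a random seed. A *problem* generates objectives and noise as follows.

**Assumption 2.1** There is a filtration $(\mathcal F_t)$, with the seed $\mathcal F_0$-measurable, such that:

1. $\ell_t$ is $\mathcal F_{t-1}$-measurable, $\mu$-strongly convex and $L$-smooth.
2. The minimizers $\theta_t$ are deterministic, and the increments $\Delta\theta_t=\theta_t-\theta_{t-1}$ are bounded. We put $\theta_0=0$.
3. $g_t=\nabla\ell_t(x_t)+\xi_t$, where $\xi_t$ is $\mathcal F_t$-measurable and
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[|\xi_t|^2\mid\mathcal F_{t-1}]\le\sigma^2,\qquad \sup_t\mathbb E|\xi_t|^4<\infty .$$

The tracking error is

$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T|x_t-\theta_t|^2 .$$

The *minimax risk* of a set $\Theta$ of paths is the infimum over methods of the supremum of $\mathbb E[\mathcal E]$ over problems with $\theta\in\Theta$.

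Write $z=e^{-i\omega}$, $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$ and $G(f)=\exp\int\log f$. The periodogram of the drift is the following even, nonnegative measure on the circle:

$$d\nu_T=\frac1T\sum_{t,r\le T}\langle\Delta\theta_t,\Delta\theta_r\rangle\cos((t-r)\omega)\,\frac{d\omega}{2\pi}.$$

The path has *spectral measure* $\nu$ if $\nu_T\to\nu$ weakly. Equivalently, $\frac1T\sum_{t\le T}\langle\Delta\theta_t,\Delta\theta_{t+j}\rangle\to\int\cos(j\omega)\,d\nu$ for each $j\ge0$.

For a finite even measure $\nu$, let $\nu'$ be the density of its absolutely continuous part with respect to $d\omega/2\pi$, and let $S=\nu'/|1-z|^2$. For an even measurable function $a$ with $0<a<1$ and $G(a)>0$, we always write

$$v=\frac a{1-a},\qquad b=G(a),\qquad\beta=G(1-a).$$

Define

$$N(a,S)=(1-b)\int vS+s^2\Big(1-\frac\beta{1-b}\Big),\qquad
\boxed{\,V(\nu)=\inf_{a:\ b>q^2}\frac{N(a,S)}{b-q^2}\,}\tag{1}$$

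**The self-tuning method.** Let $m_t=\lceil\log(t+1)\rceil$. The method stores coefficients $c_t=(\alpha_{t,j},\gamma_{t,j})_{j\le m_t}$, a center $\bar x_t$ and a radius $\rho_t$. Initially $c_1=0$, $\bar x_1=0$ and $\rho_1=1$. Vectors with nonpositive time index are zero. Step $t$ has four parts.

1. Form the momentum step
$$\hat x_t=\tilde x_{t-1}+\sum_{j=1}^{m_t}\big(\alpha_{t,j}u_{t-j}+\gamma_{t,j}\Delta\tilde x_{t-j}\big).$$
2. Let $x_t$ and $\tilde x_t$ be the projections of $\hat x_t$ onto the balls with center $\bar x_t$ and radii $\rho_t$ and $4\rho_t$, respectively. Query $x_t$ and set $u_t=x_t-\tilde x_t-g_t/h$.
3. Set
$$\Gamma_t=\big(\langle u_t,u_{t-j}\rangle,\langle u_t,\Delta\tilde x_{t-j}\rangle\big)_{j\le m_t},\qquad \eta_t=\Big(1+\sum_{r\le t}|\Gamma_r|^2\Big)^{-1/2}.$$
Let $c_{t+1}$ be the projection of $c_t+\eta_t\Gamma_t$ onto the Euclidean ball $\{|c|\le m_{t+1}\}$. New coordinates start at zero.
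4. Set $\bar x_{t+1}=x_t$ if $|g_t|\le\mu\rho_t$, and $\bar x_{t+1}=\bar x_t$ otherwise. Set $\rho_{t+1}=\min(\rho_t,|g_t|/\mu)+t^{1/3}$.

When the projections in part 2 are inactive, $u_t=-g_t/h$, and part 1 is a multistep heavy ball update.

**Theorem 2.1** *Under Assumption 2.1, in any $\mathcal H$, the self-tuning method satisfies almost surely*

$$\mathcal E\le\sup\{V(\nu):\nu\text{ is a weak limit point of }(\nu_T)\}.$$

*In particular, $\mathcal E\le V(\nu)$ if the path has spectral measure $\nu$.*

**Theorem 2.2** *Let $\dim\mathcal H=\infty$, and let $\nu$ be a finite even measure with $V(\nu)>0$. For every method and every $\delta>0$ there is a problem with spectral measure $\nu$ such that*

$$\mathbb P\Big(\liminf_{t\to\infty}|x_t-\theta_t|^2\ge V(\nu)-\delta\Big)\ge1-\delta .$$

*Its noise vectors are independent and Gaussian. Its objectives may depend on past noise, but not on the queries or the seed.*

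Consequently, in infinite dimension, the minimax risk of the paths with spectral measure $\nu$ is exactly $V(\nu)$. One method attains it for all $\nu$ and $\sigma$. The proofs are in Sects. 4 and 5.

### 2.1 Interpretation of the Formula

The two terms of $N$ measure the effects of drift and noise. For $\mu=L$, formula (1) reduces to the Kolmogorov–Szegő value $G(S+s^2)-s^2$ (Sect. 5.6). Without noise, that value vanishes whenever $\int\log S=-\infty$, for instance for band-limited drift. Any uncertainty in the curvature changes this criterion.

**Corollary 2.1** *If $\nu$ is singular, then $V(\nu)=0$. If $\mu<L$, the converse holds.*

The linear and sinusoidal drifts of [5] have atomic spectral measures. The self-tuning method therefore tracks both with $\mathcal E=0$, at every noise level and condition number.

Uncorrelated increments lie at the other extreme. Even there, memory gives an unbounded improvement.

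**Corollary 2.2** *Let $\sigma=0$, $K>0$ and $d\nu=K^2d\omega/2\pi$. Then*

$$V(\nu)\sim\frac{K^2\kappa\log^2\kappa}{4\pi^2}\qquad(\kappa\to\infty).$$

*If $\dim\mathcal H=\infty$, gradient descent with any constant learning rate has $\mathcal E\ge K^2\kappa^{3/2}/(64\pi)$ on some problem with this spectral measure.*

### 2.2 Scope and Limitations

We measure the error at the query point and average it over time, whereas [5] bounds the expected error after each update. Our results are asymptotic in time. The path $\theta$ may not react to the noise.

The lower bound uses infinite dimension and objectives of changing shape. In fixed dimension, or for a fixed shape, we claim only the upper bound. The objectives in Theorem 2.2 are deterministic when $\sigma=0$ or $\mu=L$. Otherwise our proof needs their dependence on past noise.

## 3 The Optimal Choice of Momentum

For $K>0$ and $0\le\gamma<1$, let $\Theta(\gamma,K)$ consist of the paths satisfying

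$$|\Delta\theta_{t+1}-\gamma\Delta\theta_t|\le K,\qquad t\ge2 .$$

Here $\gamma$ describes the persistence of the velocity. For $\gamma=0$ this is the Lipschitz condition of [5], imposed from the second step on.

Put $D=(1-z)(1-\gamma z)$ and consider the two-parameter family $v=\min(k|D|^2,\bar v)$, with $k,\bar v>0$. Define

$$V_{\gamma,K}=\inf_{k,\bar v:\ b>q^2}\frac{(1-b)kK^2+s^2\big(1-\frac\beta{1-b}\big)}{b-q^2}.\tag{2}$$

**Theorem 3.1** *Let $\mu<L$ and $\dim\mathcal H=\infty$.*

*(i) The minimax risk of $\Theta(\gamma,K)$ is $V_{\gamma,K}$, and the self-tuning method attains it.*

*(ii) If $K\ge2(1+\gamma)s$, it is also attained by*

$$x_{t+1}=x_t+\gamma(x_t-x_{t-1})-\frac1h\Big(\frac{1+\gamma}{1+b\gamma}\,g_t-\gamma g_{t-1}\Big),\qquad x_0=x_1=g_0=0.\tag{3}$$

*Here $b\in(q^2,1)$ minimizes the fraction in (2) under the substitution*

$$\beta=\Big(\frac{(1-b)(1-b\gamma^2)}{1+b\gamma}\Big)^2,\qquad k=\frac b\beta .\tag{4}$$

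*(iii) SGD with a fixed starting point and constant learning rate $\alpha>0$ is minimax if and only if $\gamma=0$, $\alpha=1/h$ and*

$$\frac{s^2}{K^2}\le R_c:=\frac{4+q^2+q\sqrt{q^2+24}}{8(1-q^2)} .$$

Thus, when drift dominates, a momentum parameter equal to the persistence of the drift is exactly optimal. For merely Lipschitz drift, no method has a better worst case than tuned SGD up to the threshold $R_c$. Above it, the self-tuning method has a strictly better worst case than every constant learning rate. This is compatible with [5], where the learning rate is held fixed in the comparison.

## 4 Proof of Theorem 2.1

In this section sequences vanish for $t\le0$. We write $\langle f,f'\rangle_T=\sum_{t=1}^T\langle f_t,f'_t\rangle$, with associated seminorm $\|\cdot\|_T$. The variable $z$ also denotes the lag operator, so that functions of $z$ act as filters. Asymptotic statements hold almost surely, with possibly random constants.

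The map $x\mapsto x-\nabla\ell_t(x)/h$ is $q$-Lipschitz and fixes $\theta_t$. Hence

$$y_t:=x_t-g_t/h=\theta_t+w_t+\varepsilon_t,\qquad|w_t|\le q|x_t-\theta_t|,\qquad\varepsilon_t=-\xi_t/h,\tag{5}$$

with $w$ predictable. For every predictable sequence $p$,

$$\langle\varepsilon,p\rangle_T=o(\|p\|_T^2)+O(1),\qquad\|\varepsilon\|_T^2\le s^2T+o(T),\qquad|\varepsilon_t|=o(t^{1/3}).\tag{6}$$

The first two statements are martingale strong laws (see, e.g., [12]). The third follows from the fourth moment bound and the Borel–Cantelli lemma.

We will also use the identity

$$b|r-e|^2-|r-be|^2=(1-b)\big(b|e|^2-|r|^2\big)\tag{7}$$

and the following consequence of Jensen's inequality:

$$\beta\le\int(1-a)\le1-b.\tag{8}$$

### 4.1 Step One

We first bound the tracking error under a condition that concerns prediction alone.

**Lemma 4.1** *Let $A$ be a real rational function with no poles in the closed unit disc, no zeros in the open disc, $A(0)=1$ and $A(1)=0$. Let $b\in(q^2,1)$ satisfy $a:=b|A|^2<1$ on the circle. Let $\tilde x$ be predictable, with $|x_t-\theta_t|\le|\tilde x_t-\theta_t|$ eventually. Put $e=\tilde x-\theta$, $u=y-\tilde x$ and $E_T=T+\|e\|_T^2$. If*

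$$\|u\|_T^2\le\|A(y-b\tilde x)\|_T^2+o(E_T),\tag{9}$$

*then $\|e\|_T^2/T\le J(a,\nu_T)+o(1)$, where*

$$J(a,\nu)=\frac1{b-q^2}\Big[(1-b)\int\frac v{|1-z|^2}\,d\nu+s^2\Big(1-\frac\beta{1-b}\Big)\Big].$$

*Proof* Jensen's formula gives $G(a)=b$. Put $\phi=(1-b)\theta$ and $n=w+\varepsilon-be$. Then $y-b\tilde x=\phi+n$ and $u=w+\varepsilon-e$. Applying (7) with $r=w_t+\varepsilon_t$, and using (5), (6) and (9), we obtain

$$(1-b)(b-q^2)\|e\|_T^2\le b\|A(\phi+n)\|_T^2-\|n\|_T^2+(1-b)\|\varepsilon\|_T^2+o(E_T).\tag{10}$$

Factor $1-a=|B|^2$, where $B$ is real rational, has no poles or zeros in the closed disc, and satisfies $B(0)=\sqrt\beta$. Let $\phi^T$ be $\phi$ frozen after time $T$, and let $n^T$ be $n$ set to zero after time $T$. Filters vanishing at $z=1$ act on $\phi$ and $\phi^T$ through their increments.

At each frequency we have

$$a|X+Y|^2-|Y|^2=v|X|^2-(1-a)|Y-vX|^2 .$$

Apply this to the Fourier transforms of $\phi^T$ and $n^T$, and use Parseval's identity. Restricting the two filtered sums to times $1,\dots,T$, and using the causality of $A$ and $B$, gives

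$$b\|A(\phi+n)\|_T^2-\|n\|_T^2\le(1-b)^2T\int\frac{v\,d\nu_T}{|1-z|^2}-\|Bn-Bv\phi^T\|_T^2.\tag{11}$$

The two-sided coefficients of $Bv/(1-z)$ decay exponentially. Therefore $Bv\phi$ is a bounded deterministic sequence, and $\|Bv\phi-Bv\phi^T\|_T=O(1)$. Moreover $Bn-Bv\phi=\sqrt\beta\,\varepsilon+p$ with $p$ predictable. This is where we use that $\theta$ is deterministic. By (6),

$$\|Bn-Bv\phi^T\|_T^2\ge\beta\|\varepsilon\|_T^2-O(\sqrt T).$$

Substitute this into (11), and (11) into (10). The coefficient $1-b-\beta$ of $\|\varepsilon\|_T^2$ is nonnegative by (8), so (6) applies. We obtain first $E_T=O(T)$ and then the assertion. ∎

### 4.2 Step Two

**Lemma 4.2** *For every finite even $\nu$ and every $\delta>0$, there are $b$ and a polynomial $A$ as in Lemma 4.1 with $J(a,\nu)<V(\nu)+\delta$.*

*Proof* The choice $v=k|1-z|^2$ with $k$ large shows that $V(\nu)<\infty$. Take a nearly optimal $a$ in (1). Replacing $a$ by $\lambda a$, with $\lambda<1$ close to $1$, decreases $\int vS$, increases $\beta$ and changes $b$ arbitrarily little. We may therefore assume $a\le\lambda<1$.

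Put $f=a/|1-z|^2$. Then $b=G(f)$, $\beta=G(1-|1-z|^2f)$, and

$$\int vS=\int\frac{f\nu'}{1-|1-z|^2f}.$$

Clipping $f$ to $[1/j,j]$, with $j$ large, changes these quantities arbitrarily little by dominated convergence. Next, redefine $f$ to be a very small positive constant on a symmetric null set carrying the singular part of $\nu$. This makes the singular contribution to $J$ arbitrarily small.

By Lusin's theorem, $f$ is the limit, almost everywhere for $d\omega+d\nu$, of continuous functions with the same positive lower and upper bounds. Symmetrize these functions and take their minimum with $\lambda/|1-z|^2$. By bounded convergence, we may assume that $f$ is continuous.

Finally, approximate $f$ uniformly by a positive cosine polynomial. The Fejér–Riesz theorem writes this polynomial as $b|C|^2$, where $C$ is real, has no zeros in the closed disc, and satisfies $C(0)=1$. Take $A=(1-z)C$. ∎

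### 4.3 Step Three

We now consider the self-tuning method, with $e=\tilde x-\theta$ and $E_T$ as above.

For large $t$, (6) gives $|\xi_t|/\mu+|\Delta\theta_{t+1}|\le t^{1/3}/2$. Consider the slack $\rho_t-|\bar x_t-\theta_t|$. If $|g_t|\le\mu\rho_t$, the next slack is positive, because $|x_t-\theta_t|\le(|g_t|+|\xi_t|)/\mu$. Otherwise the slack increases by at least $t^{1/3}/2$. Hence $|\theta_t-\bar x_t|\le\rho_t$ eventually, and then (5) and (6) give $|y_t-\bar x_t|\le4\rho_t$.

The point $x_t$ is also the projection of $\tilde x_t$ onto the smaller ball, and $u_t=y_t-\tilde x_t$. Thus, eventually,

$$|x_t-\theta_t|\le|e_t|,\qquad\langle u_t,\hat x_t-\tilde x_t\rangle\le0,\qquad|u_t|\le8\rho_t.\tag{12}$$

In particular, $\|g\|_T^2$, $\|u\|_T^2$ and $\|\Delta\tilde x\|_T^2$ are all $O(E_T)$.

Let $\rho=\max_{t\le T}\rho_t$ be attained at time $\tau$, and suppose $\rho\ge2T^{1/3}$. The radius update gives

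$$\rho\le1+(\tau-1)T^{1/3},\qquad\rho\le|g_{\tau-j}|/\mu+jT^{1/3}\quad(1\le j<\tau).$$

So at least $\rho/(4T^{1/3})$ gradients have norm at least $\mu\rho/2$. It follows that $\rho^3=O(T^{1/3}E_T)$, a bound which also holds when $\rho<2T^{1/3}$. Therefore

$$\max_{t\le T}|u_t|=O(E_T^{4/9}),\qquad\sum_{t\le T}|\Gamma_t|^2=O\big(m_TE_T^{17/9}\big).\tag{13}$$

### 4.4 Step Four

Fix $b$ and $A=(1-z)C$ from Lemma 4.2, with coefficients $A_j$ and $C_j$. Let $c^*$ have entries $\alpha_j=-A_j/(1-b)$ and $\gamma_j=-C_j$ for $j\ge1$. Let $\hat x^*_t$ be the momentum step formed with $c^*$ from the actual past values of $u$ and $\tilde x$. Since $y-b\tilde x=u+(1-b)\tilde x$,

$$A(y-b\tilde x)=u+(1-b)(\tilde x-\hat x^*).\tag{14}$$

For large $t$, the vector $c^*$ is feasible in part 3 of the method. Projections are nonexpansive, so

$$2\langle\Gamma_t,c^*-c_t\rangle\le\frac{|c_t-c^*|^2-|c_{t+1}-c^*|^2}{\eta_t}+\eta_t|\Gamma_t|^2 .$$

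By (12), eventually $\langle u_t,\hat x_t^*-\tilde x_t\rangle\le\langle u_t,\hat x^*_t-\hat x_t\rangle=\langle\Gamma_t,c^*-c_t\rangle$. Summing by parts and using (13), we find

$$\langle u,\hat x^*-\tilde x\rangle_T\le\frac{2m_T^2+1}{\eta_T}+O(1)=O\big(m_T^{5/2}E_T^{17/18}\big)=o(E_T).$$

Together with (14), this proves (9). Lemma 4.1 and (12) now give

$$\frac1T\|x-\theta\|_T^2\le J(a,\nu_T)+o(1).$$

Let $\bar V$ be the supremum in the theorem, and let $\delta>0$. The limit points of $(\nu_T)$ form a compact set, and each $J(a,\cdot)$ is weakly continuous. By Lemma 4.2, finitely many open sets $\{J(a,\cdot)<\bar V+\delta\}$ cover the limit points. Their union contains $\nu_T$ for large $T$. Hence $\mathcal E\le\bar V+\delta$ almost surely. ∎

## 5 Proof of Theorem 2.2

### 5.1 Step One

By (8) and the Cauchy–Schwarz inequality,

$$N(a,S)\ge\int(1-a)\int vS\ge\Big(\int\sqrt{aS}\Big)^2.\tag{15}$$

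If $S\ge c>0$ on a set of normalized measure $m>0$, Jensen's inequality on that set gives

$$N(a,S)\ge c\,m^2\,b^{1/m}.\tag{16}$$

This proves the converse in Corollary 2.1. The direct statement follows by taking $a$ constant.

Now keep $s$ fixed and display the dependence of $V$ on $q$. If $S$ is not almost everywhere zero, then $1/V_q=\sup_a(b-q^2)/N(a,S)$. For $0<q/2\le q_0<q$, only functions with $b>q^2/4$ matter in $1/V_{q_0}$. On these, (16) bounds $N$ below by some $c_0>0$. Thus $1/V_{q_0}\le1/V_q+(q^2-q_0^2)/c_0$, and

$$V_{q_0}\to V_q\qquad\text{as }q_0\uparrow q.\tag{17}$$

The same argument applies to (2), whose numerator is at least $N(a,K^2/|D|^2)$.

### 5.2 Step Two

Let $S\ge0$ be even, with $\int|1-z|^2S<\infty$. A *model* for $S$ consists of jointly stationary, centered, jointly Gaussian scalar sequences $(\Delta\theta_t,\varepsilon_t,e_t,w_t)_{t\in\mathbb Z}$ with the following properties, where $u=w+\varepsilon-e$.

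- **(M1)** $\Delta\theta$ has spectral density $|1-z|^2S$, and $\varepsilon$ is an independent white noise of variance $s^2$. Both $e_t$ and $w_t$ lie in the closed span of $(\Delta\theta_r)_{r\in\mathbb Z}$ and $(\varepsilon_r)_{r<t}$.
- **(M2)** $u$ is white noise of positive variance, and $(e_t,w_t)$ is independent of $(u_r)_{r<t}$.
- **(M3)** $\Delta\theta+\Delta e=Fu$ for some $F$ in the Hardy space $H^2$ with $F(0)=0$.

We write $P=\mathbb Ee_t^2$ and $W=\mathbb Ew_t^2$. One may think of $\theta+e$ as the best predictor of $\theta$ from past values of $\theta+w+\varepsilon$.

**Lemma 5.1** *Suppose that $v$ is bounded and that, for a constant $U>0$,*

$$(1-b)^2v(1+v)S+s^2\beta v=bU\quad\text{a.e.}\tag{18}$$

*Then there is a model with*

$$P=\frac U{1-b}-\frac{s^2\beta}{(1-b)^2}-\int vS,\qquad W=bP-N(a,S).\tag{19}$$

*In this model $F=(1-z)(1/A-1)/(1-b)$, where $A$ is the outer function with $|A|^2=a/b$ and $A(0)=1$.*

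*Proof* Let $B$ be outer with $|B|^2=1-a$ and $B(0)=\sqrt\beta$. The functions $A$, $B$ and $1/B$ are bounded and have real coefficients. With $\phi=(1-b)\theta$, define

$$n=v\phi+\frac{\sqrt\beta}B\varepsilon,\qquad u=A(\phi+n),\qquad e=\frac{n-u}{1-b},\qquad w=e+u-\varepsilon .$$

Filters act on $\phi$ through its increments, which is legitimate because $\int vS<\infty$ by (18). Both $n_t$ and $u_t$ contain $\varepsilon_t$ with coefficient one and contain no later noise. This gives (M1).

By (18), the spectral density of $u$ is

$$\frac ab\big[(1-b)^2(1+v)^2S+s^2\beta(1+v)\big]=U .$$

The cross-spectral density of $n$ and $u$ is

$$\overline A\big[(1-b)^2v(1+v)S+s^2\beta(1+v)\big]=\Lambda\overline A,\qquad\Lambda=bU+s^2\beta .$$

Hence $\mathbb E[n_tu_t]=\Lambda$, and $\mathbb E[n_tu_{t-j}]=0$ for $j\ge1$. The variables $u_t$ and $\varepsilon_t$ are also orthogonal to past values of $u$. This gives (M2).

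The function $(1-z)/A$ is outer. It is square integrable, because $U|1-z|^2/|A|^2$ is the spectral density of $\Delta(\phi+n)$. It therefore lies in $H^2$ [9]. Since $(1-b)\Delta(\theta+e)=\Delta(\phi+n-u)$, we obtain (M3).

Finally, (18) gives $\mathbb En_t^2=\Lambda-(1-b)^2\int vS$. Expanding $\mathbb E(n_t-u_t)^2$ yields the formula for $P$. Identity (7) with $r=w_t+\varepsilon_t$ reads $bU-\mathbb En_t^2=(1-b)(bP-W-s^2)$, which yields the formula for $W$. ∎

### 5.3 Step Three

**Lemma 5.2** *Let $0<q<1$, and let $\nu$ be absolutely continuous with density bounded below by a positive constant. Then there is a model with $P=V(\nu)$ and $W=q^2P$.*

*Proof* Take a minimizing sequence $a_j$ in (1) along which $b_j$, $\beta_j$ and $\int v_jS$ converge, to $b$, $\beta_\infty$ and $I$ respectively. By (16), $b>q^2$. If $b=1$, then (8) gives $a_j\to1$ almost everywhere along a subsequence. By (15) and Fatou's lemma this is impossible, since $\int\sqrt S=\infty$. So $b<1$.

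Komlós' theorem [11] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Apply it to $\log a_j$ and call the limit $\psi$. As functions of $\log a$, the quantity $\int vS$ is convex and $\beta$ is concave. Fatou's lemma therefore shows that $a=e^\psi$ satisfies

$$\int vS\le I,\qquad G(1-a)\ge\beta_\infty,\qquad G(a)\ge b .$$

The first inequality forces $a<1$ almost everywhere. Multiplying $a$ by $b/G(a)$ preserves the first two inequalities and gives a minimizer.

Perturb this minimizer to $ae^{\tau f}$, where $f$ is bounded, even, and supported on a set where $a$ is bounded away from one. At $\tau=0$, the derivatives of $b$, $\beta$ and $\int vS$ are

$$b\int f,\qquad-\beta\int vf,\qquad\int v(1+v)Sf .$$

The derivative of $N-V(\nu)(b-q^2)$ must vanish. This is precisely (18), with

$$U=(1-b)\Big(\int vS+V(\nu)\Big)+\frac{s^2\beta}{1-b}.$$

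Since $S$ is bounded below, (18) shows that $v$ is bounded. Now (19) gives $P=V(\nu)$ and $W=bP-(b-q^2)P=q^2P$. ∎

### 5.4 Step Four

We next construct an objective whose gradient step has a prescribed value on an entire cone of queries.

**Lemma 5.3** *For $0\le q_1<q$ there is $\delta_0>0$ with the following property. If $e\ne0$ and $|w|\le q_1|e|$, there is a $\mu$-strongly convex, $L$-smooth function $\ell_{e,w}$, measurable in $(e,w)$ and minimized at $0$, such that*

$$\nabla\ell_{e,w}(e+\zeta)=h(e+\zeta-w)\quad\text{whenever}\quad\langle\zeta,e\rangle^2+\langle\zeta,w\rangle^2\le\delta_0^2|e|^2|\zeta|^2.\tag{20}$$

*Proof* By scaling, assume $|e|=1$. Write $w=w_1e+w_\perp$ with $w_\perp\perp e$, let $\eta=(q-q_1)/2$, and set

$$M=e\otimes w+w\otimes e-w_1\Big(e\otimes e+\frac{w_\perp\otimes w_\perp}{\max(|w_\perp|^2,\eta^2)}\Big).$$

Then $M$ is symmetric and $Me=w$. If $|w_\perp|\ge\eta$, its norm is $|w|$. Otherwise its norm is at most $|w_1|+\eta$. In both cases $\|M\|\le q-\eta$.

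Put $[\zeta]=(\langle\zeta,e\rangle^2+\langle\zeta,w\rangle^2)^{1/2}$, so that $[\zeta]\le\sqrt2|\zeta|$. With constants depending only on $\eta$, we have $|M\zeta|=O([\zeta])$ and $\langle M\zeta,\zeta\rangle=O([\zeta]^2)$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $0<\tau\le1$, set

$$\Psi(\zeta)=\psi(\tau\log[\zeta])\,\psi(\tau\log|\zeta|),\qquad\chi(\zeta)=\tfrac12\langle M\zeta,\zeta\rangle\Psi(\zeta),$$

with $\Psi=0$ where $[\zeta]=0$. We have $|\nabla\Psi|=O(\tau/[\zeta])$ and $\|\nabla^2\Psi\|=O(\tau/[\zeta]^2)$. Hence $\|\nabla^2\chi\|\le\|M\|+O(\tau)\le q$ for a small $\tau$ depending only on $\eta$.

Near $-e$ we have $\Psi=1$, so $\nabla\chi(-e)=-w$. Take $0<\delta_0<\exp(-4/\tau)$. If $[\zeta]\le\delta_0|\zeta|$, then either $|\zeta|>\exp(2/\tau)$ or $[\zeta]<\exp(-2/\tau)$, and $\chi$ vanishes near $\zeta$. Since $h(1-q)=\mu$ and $h(1+q)=L$, the function

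$$\ell_{e,w}(x)=h\big(\tfrac12|x-w|^2-\chi(x-e)\big)$$

has the required properties. ∎

### 5.5 Step Five

**Proposition 5.1** *Let $\dim\mathcal H=\infty$. Consider models indexed by $i\ge1$, whose increments have spectral measures $\nu^i\to\nu$ weakly. Assume $0<P_-\le P_i\le P_+<\infty$. Assume also that $W_i\le q_0^2P_i$ for some $q_0<q$, or that all $W_i=0$. For every method and every $\delta>0$, there is a problem of the kind described in Theorem 2.2, with spectral measure $\nu$, such that*

$$\mathbb P\Big(\liminf_{t\to\infty}|x_t-\theta_t|^2\ge P_-\Big)\ge1-\delta .$$

*If $\sup_i\int|1-\gamma z|^2d\nu^i<K^2$, its path can be chosen in $\Theta(\gamma,K)$.*

*Proof* **Construction.** Identify $\mathcal H$ with $\ell^2$, and take the models independent of each other and of the seed. Fix a large integer $t_0$. At time $t\ge1$, call coordinate $i$ *active* if it belongs to

$$I_t=\{i:t_0+t<i\le2(t_0+t)\}.$$

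Each coordinate that is used is active during an interval of times, beginning at some $\tau_i$. Put $\lambda_i=(i\log2)^{-1/2}$. Then $\sum_{i\in I_t}\lambda_i^2$ is at most one, and tends to one as $t_0+t\to\infty$.

For active $i$, define

$$(\theta_t)_i=\lambda_i\Big(-e^i_{\tau_i}+\sum_{\tau_i<r\le t}\Delta\theta^i_r\Big).$$

This coordinate is zero before its active interval and frozen afterwards. Let $e_t,w_t,\varepsilon_t\in\mathcal H$ have coordinates $\lambda_ie^i_t,\lambda_iw^i_t,\lambda_i\varepsilon^i_t$ on $I_t$, and zero elsewhere. Put $\xi_t=-h\varepsilon_t$.

If all $W_i=0$, use $\ell_t(x)=h|x-\theta_t|^2/2$. Otherwise fix $q_1\in(q_0,q)$. Use $\ell_t(x)=\ell_{e_t,w_t}(x-\theta_t)$ whenever Lemma 5.3 applies, and the same quadratic when it does not.

Call all the variables $\Delta\theta^i_r$, together with the $\varepsilon^i_r$ for $r<\tau_i$, the *prior variables*. By (M1), they determine $\theta$. Given them, $\ell_t$ is a function of past noise, and the $\xi_t$ are independent centered Gaussian vectors with $\mathbb E|\xi_t|^2\le\sigma^2$.

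**Concentration.** Consider the quantities

$$|e_t|^2,\qquad|w_t|^2,\qquad\langle\Delta\theta_t,\Delta\theta_{t+j}\rangle,\qquad|\Delta\theta_{t+1}-\gamma\Delta\theta_t|^2,$$

with $j$ fixed and $t\ge2$ in the last two. Each is a sum of $O(t_0+t)$ independent products of two Gaussian variables of variance $O(1/(t_0+t))$. By Bernstein's inequality, a deviation from the mean by any fixed amount has probability at most $C\exp(-c(t_0+t))$.

Only boundedly many coordinates enter or leave in a fixed time window. Up to $O(1/(t_0+t))$, the last two means are therefore

$$\sum_{i\in I_t}\lambda_i^2\int\cos(j\omega)\,d\nu^i\qquad\text{and}\qquad\sum_{i\in I_t}\lambda_i^2\int|1-\gamma z|^2d\nu^i .$$

By Borel–Cantelli, almost surely $\theta$ has bounded increments and spectral measure $\nu$, and $\liminf|e_t|^2\ge P_-$. By a union bound, with probability tending to one as $t_0\to\infty$, we have $|e_t|^2\ge P_-/2$ and $|w_t|\le q_1|e_t|$ for all $t$. (When all $W_i=0$, we simply have $w_t=0$.) Under the additional hypothesis, the probability that $\theta\in\Theta(\gamma,K)$ also tends to one.

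**An auxiliary run.** Put $y_t=\theta_t+w_t+\varepsilon_t$. Run the method while answering its query $x'_t$ with $h(x'_t-y_t)$. Let $\mathcal G_t$ be generated by the seed, all variables of the models whose active intervals have ended, and the $u^i_r$ with $i\in I_t$ and $r<t$.

For active $i$, (M3) gives

$$(\theta_t+e_t)_i=\lambda_i\sum_{\tau_i<r\le t}(F^iu^i)_r,\qquad(y_t)_i=(\theta_t+e_t)_i+\lambda_iu^i_t .$$

Thus $\theta_t+e_t$ and $y_1,\dots,y_{t-1}$ are $\mathcal G_t$-measurable. So is $\zeta_t=x'_t-\theta_t-e_t$. By (M2), the pair $(e_t,w_t)$ is independent of $\mathcal G_t$.

Conditionally on $\mathcal G_t$, the variables $\langle\zeta_t,e_t\rangle/|\zeta_t|$ and $\langle\zeta_t,w_t\rangle/|\zeta_t|$ are centered Gaussian with variance $O(1/(t_0+t))$. We read them as zero if $\zeta_t=0$. They tend to zero almost surely, so

$$\liminf_t|x'_t-\theta_t|^2\ge\liminf_t\Big(|e_t|^2-\frac{\langle\zeta_t,e_t\rangle^2}{|\zeta_t|^2}\Big)\ge P_- .$$

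In the case where Lemma 5.3 is used, the cone condition in (20) also holds at all times, with probability tending to one as $t_0\to\infty$.

**The actual run.** On the intersection of these events, $\nabla\ell_t(x'_t)+\xi_t=h(x'_t-y_t)$ for every $t$. By induction, the actual and auxiliary runs coincide. Choose $t_0$ so that the intersection has probability greater than $1-\delta$. Fubini's theorem supplies a fixed value of the prior variables with the asserted properties. ∎

### 5.6 Step Six

Let $\nu^i$ have density $\nu'+1/i$ plus the $i$-th Fejér mean of the singular part of $\nu$. Then $\nu^i\to\nu$ weakly and $S_i\ge S$.

Suppose $q>0$, and fix $q_0\in(q/2,q)$. Lemma 5.2, applied with $q_0$, gives models with $W_i=q_0^2P_i$ and $P_i=V_{q_0}(\nu^i)\ge V_{q_0}(\nu)>0$. Testing (1) with a fixed $v=k|1-z|^2$ shows that the $P_i$ are bounded. Proposition 5.1 and (17) prove the theorem.

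Suppose $q=0$. When $S$ is bounded below by a positive constant, put $U=G(S+s^2)$, and let $A$ be outer with $|A|^2=U/(S+s^2)$ and $A(0)=1$. As in Lemma 5.1,

$$u=A(\theta+\varepsilon),\qquad e=\varepsilon-u,\qquad w=0$$

defines a model, with $P=U-s^2\le\int\nu'+s^2$. Substituting $a=b|A|^2$ in (1) and letting $b\downarrow0$ gives

$$V(\nu)\le\int|A|^2(S+s^2)-s^2=U-s^2 .$$

For general $S$, apply this bound to $S+1/i$ and use monotonicity to obtain $V(\nu)\le G(S+s^2)-s^2$. The models for the $S_i$ have bounded $P_i\ge G(S+s^2)-s^2$, so Proposition 5.1 proves the theorem. Together with Theorem 2.1, it also shows that $V(\nu)=G(S+s^2)-s^2$. ∎

## 6 Proofs of Theorem 3.1 and Corollary 2.2

We will use the following observation. If $|w|\le q|e|$, a multiple $M$ of a reflection satisfies $Me=w$ and $\|M\|\le q$. The quadratic with Hessian $h(I-M)$ and minimizer $\theta$ is then $\mu$-strongly convex and $L$-smooth, and its gradient at $\theta+e$ is $h(e-w)$.

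### 6.1 Proof of Theorem 3.1(i)

For a path in $\Theta(\gamma,K)$, every limit point of $(\nu_T)$ satisfies $\int|1-\gamma z|^2d\nu\le K^2$. Thus $\int vS\le kK^2$ for the functions in (2), and Theorem 2.1 gives the upper bound.

In (2) we may assume $\bar v\le k\max|D|^2=4(1+\gamma)^2k$. We say that the *cutoff is active* if this inequality is strict. We have $q^2<b\le G(v)\le\min(k,\bar v)$. Also, by (8),

$$(1-b)k\ge\int\frac k{1+k|D|^2}\to\infty\qquad(k\to\infty).$$

Together with (16), these bounds show that the infimum in (2) is attained. At a minimizer, define

$$U=(1-b)(kK^2+V_{\gamma,K})+\frac{s^2\beta}{1-b},\qquad S=\frac{bU-s^2\beta v}{(1-b)^2v(1+v)}.\tag{21}$$

Let $\Phi$ be the numerator of (2) minus $V_{\gamma,K}(b-q^2)$. It is nonnegative and vanishes at the minimizer. The derivatives computed in Lemma 5.2 show that a small change of the parameters changes $\Phi$ by

$$(1-b)\Big(K^2\,\delta k-\int S\,\delta v\Big)+o\Big(|\delta k|+\int\frac{|\delta v|}v\Big).$$

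Lowering $\bar v$ gives $bU\ge s^2\beta\bar v$, so $S\ge0$. If the cutoff is active, raising $\bar v$ gives equality, so $S=0$ where $v=\bar v$. Now vary $k$, keeping $v=k|D|^2$ if the cutoff is inactive. In both cases we obtain

$$\int|D|^2S=K^2,\qquad\int vS=kK^2.\tag{22}$$

Lemma 5.1 therefore gives a model with $P=V_{\gamma,K}$ and $W=q^2P$. Carry out this construction with $q_0<q$ and $K_0<K$, and apply Proposition 5.1 to copies of the resulting model. The lower bound follows from (17) and the inequality $V_{\gamma,K_0}\ge(K_0/K)^2V_{\gamma,K}$. ∎

### 6.2 Proof of Theorem 3.1(ii)

If the cutoff is active, then $s>0$, and (21), (22) and (8) give

$$K^2=\frac{s^2\beta}{k(1-b)^2}\int(\bar v-v)(1-a)\le\frac{s^2\bar v}k<4(1+\gamma)^2s^2 .$$

Under the hypothesis of (ii), the minimizer is therefore of the form $v=k|D|^2$.

For any such $v$ we have $b=k\beta$, and $k\mapsto b$ is a bijection from $(0,\infty)$ to $(0,1)$. Spectral factorization of $\beta(1+v)$ gives a real polynomial $Q$, with $Q(0)=1$ and no zeros in the closed disc, such that

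$$Q(z)Q(1/z)=\beta+bD(z)D(1/z).\tag{23}$$

Comparing coefficients yields

$$Q=1-\frac{b(1+\gamma)^2}{1+b\gamma}\,z+b\gamma z^2 .$$

Evaluating (23) at $z=1$ gives (4). Moreover $a=b|A|^2$ with $A=D/Q$.

With $u=-g/h$, recursion (3) reads $(1-b)Dx=(Q-D)u$. Equivalently, $u=A(y-bx)$. Lemma 4.1 applies with $\tilde x=x$, and bounds $\mathcal E$ by the fraction in (2). This last bound holds for every $b\in(q^2,1)$ and every $s$. ∎

### 6.3 Proof of Theorem 3.1(iii)

**The threshold.** For $\gamma=0$ and inactive cutoff, (3) is SGD with $\alpha=1/h$, and the fraction in (2) equals

$$\frac b{b-q^2}\Big(\frac{K^2}{1-b}+s^2\Big).$$

It is at least $P$ exactly when $K^2/(1-b)+q^2P/b+s^2\ge P$. Its minimum $P_1$ therefore solves $P_1=(K+q\sqrt{P_1})^2+s^2$. The unique minimizer is $b=1-1/X$, where $X=1+q\sqrt{P_1}/K$.

Define $U$ and $S$ by (21) at this point, with $P_1$ in place of $V_{0,K}$. Then $U=K^2(2X-1)+2s^2/X$. Put $R=s^2/K^2$. Since $\beta k=b$, the condition $S\ge0$ is equivalent to $U\ge4s^2$, and hence to $X\ge2R$.

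The number $X$ is the only root greater than one of $(x-1)^2-q^2(x^2+R)$. Thus $X\ge2R$ holds exactly when $R\le1/2$ or

$$4(1-q^2)R^2-(4+q^2)R+1\le0 .$$

Consequently, $S\ge0$ if and only if $R\le R_c$.

**Sufficiency.** Let $R<R_c$. Stationarity in $k$ gives (22), and Lemma 5.1 gives a model with $P=P_1$ and $W=q^2P_1$. The same holds for nearby $q_0<q$ and $K_0<K$. By Proposition 5.1 and the continuity of $P_1$, the minimax risk is at least $P_1$. For $R=R_c$, first decrease $\sigma$ slightly. By Sect. 6.2, SGD with $\alpha=1/h$ attains $P_1$.

**Necessity.** Put $\lambda=\alpha h$. If $\lambda\ge2$, alternating increments and Hessian $hI$ give infinite error. So assume $0<\lambda<2$.

Take the model of Sect. 6.1 for $(q,K)$. Regard its random variables as vectors in their closed linear span in $L^2$, and embed that span in $\mathcal H$. Attach independent symmetric signs to the orthogonal vectors $\varepsilon_t$, $t\ge1$. This defines a random isometry of the span which fixes every $\Delta\theta_t$. After applying it, $\xi_t=-h\varepsilon_t$ is admissible noise, $e$ and $w$ are predictable, and

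$$|\Delta\theta_{t+1}-\gamma\Delta\theta_t|=K,\qquad|e_t|^2=V_{\gamma,K},\qquad|w_t|=q|e_t| .$$

Let $\zeta$ be the stationary solution of

$$\zeta_{t+1}=(1-\lambda)\zeta_t+\lambda u_t-(Fu)_{t+1}.$$

Then $\zeta_t$ lies in the closed span of $(u_r)_{r<t}$, so $\zeta_t\perp e_t$. Set $\theta_1=x_1-e_1-\zeta_1$, which is deterministic. Since $|w_t|\le q|e_t+\zeta_t|$, we can choose predictable quadratics whose gradient at $\theta_t+e_t+\zeta_t$ is $h(e_t+\zeta_t-w_t)$.

By (M3) and induction, SGD satisfies $x_t-\theta_t=e_t+\zeta_t$. Its error is $V_{\gamma,K}+|\zeta_1|^2$. If it is minimax, then $\zeta=0$, so $F=\lambda z$ and

$$A=\frac{1-z}{1-(1-\lambda(1-b))z}.$$

Then $a$ is real analytic and nonconstant, so the cutoff is inactive and $A=D/Q$. By (23), $D$ and $Q$ have no common zero. This forces $\gamma=0$. Now $Q=1-bz$ forces $\lambda=1$, and $S\ge0$ forces $R\le R_c$. ∎

### 6.4 Proof of Corollary 2.2

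Here $S=K^2/|1-z|^2$. Let

$$I(k)=\int\min(k,|1-z|^{-1})=\frac{\log k}\pi+O(1)\qquad(k\to\infty).$$

If $b>q^2$, then both $\int(1-a)$ and $b-q^2$ are at most $1-q^2\le4/\kappa$. Hence

$$\int\sqrt{aS}\ge K\int a\min(\kappa,|1-z|^{-1})\ge K(I(\kappa)-4).$$

By (15), $V(\nu)\ge\kappa K^2(I(\kappa)-4)^2/4$ for large $\kappa$.

Conversely, take $v=\min(k|1-z|,k^2|1-z|^2)$ with $k=\kappa\log^2\kappa$. Then

$$\int vS=K^2kI(k),\qquad1-b\le\int\log(1+1/v)\le\frac{I(k)+O(1)}k .$$

Thus $b-q^2\sim4/\kappa$ and $N(a,S)\le(1+o(1))K^2\log^2\kappa/\pi^2$. This proves the asymptotic formula.

For gradient descent, take orthogonal increments of length $K$, indexed by $\mathbb Z$. If $\alpha\ge2/L$, the Hessian $LI$ gives infinite error. Otherwise put $\lambda=\alpha h<2/(1+q)$ and $Y=1-(1-\lambda)z$, so that $|Y|\ge\min(\lambda,2-\lambda)>q\lambda$. Define

$$e=-\frac{\overline Y}{|Y|^2-q^2\lambda^2}\,\Delta\theta,\qquad w=\frac{q^2\lambda\bar z}{\overline Y}\,e .$$

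These sequences have constant norms, with $|w_t|\le q|e_t|$, and they satisfy $e_{t+1}=(1-\lambda)e_t+\lambda w_t-\Delta\theta_{t+1}$. Set $\theta_1=x_1-e_1$ and use the quadratics described at the start of this section. Then $x_t-\theta_t=e_t$ for all $t$.

We have $|Y|^2\le\lambda^2+\omega^2$, and the function $x\mapsto x/(x-q^2\lambda^2)^2$ decreases for $x>q^2\lambda^2$. Restricting the integral to $|\omega|\le\lambda\sqrt{1-q^2}$ gives

$$|e_t|^2=K^2\int\frac{|Y|^2}{(|Y|^2-q^2\lambda^2)^2}\ge\frac{K^2}{4\pi\lambda(1-q^2)^{3/2}}\ge\frac{K^2\kappa^{3/2}}{64\pi}.\qquad∎$$
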